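# A Short Proof of the Convergence Theorem for Matrix-valued Iterative Random Projections

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

**Abstract**

We give a short proof of the theorem of Stich, Müller and Gärtner on the first and second moments of the Matrix Random Projection Scheme. The four identities of the theorem come from quantities whose expectation is multiplied by a constant in each step. The matrix inequality comes from a single potential, $(n+4)X^2+\mathrm{Tr}[X]^2I_n$, and we obtain it in a stronger form. One application of the divergence theorem supplies all the required integrals.

## 1 Introduction

Take a symmetric matrix $X_0\in\mathbb R^{n\times n}$ and independent directions $\mathbf u_0,\mathbf u_1,\dots$, each uniform on the unit sphere $S^{n-1}$. At step $k$, remove from the current matrix its component along $\mathbf u_k\mathbf u_k^T$:

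$$X_{k+1}=X_k-(\mathbf u_k^TX_k\mathbf u_k)\,\mathbf u_k\mathbf u_k^T .\tag{1}$$

This random walk describes the error of a Hessian estimator due to Leventhal and Lewis [2]. Stich, Müller and Gärtner [3] named it the *Matrix Random Projection Scheme (MRP)*. Their main theorem determines the expectations of $\mathrm{Tr}[X_k]$, $X_k$, $\|X_k\|_F^2$ and $\mathrm{Tr}[X_k]^2$, and bounds $\mathbb E[X_k^2]$ in the semidefinite order.

This report gives a simpler proof of all five statements. The rest of the introduction describes a single step, the earlier work and the idea of the proof. Section 2 states and proves the theorem, and Section 3 records a consequence for Hessian estimation. The only auxiliary lemma is proved in Appendix A.

### 1.1 First observations

Fix a symmetric matrix $X$, let $\mathbf u$ be uniform on $S^{n-1}$, and write

$$t=\mathrm{Tr}[X],\qquad f=\|X\|_F^2=\mathrm{Tr}[X^2],\qquad U=\mathbf u\mathbf u^T,\qquad q=\mathbf u^TX\mathbf u=\mathrm{Tr}[XU].$$

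One step takes $X$ to $X_+=X-qU$. For any function of $X$, the subscripts $+$ and $k$ denote its values at $X_+$ and $X_k$. Since $U^2=U$ and $\mathrm{Tr}[U]=1$,

$$t_+=t-q,\qquad X_+^2=X^2-q(XU+UX)+q^2U,\qquad f_+=f-q^2 .\tag{2}$$

In particular the iterates are bounded, so all expectations below exist.

### 1.2 Earlier work

Leventhal and Lewis [2] proved that the expected squared Frobenius norm contracts in each step by a factor of at most $1-\frac{2}{n(n+2)}$. Its exact value was found in [3] and is also treated in [4, Section 5.2]. We know of no treatment of the bound on $\mathbb E[X_k^2]$ other than [3].

The proof in [3] computes Gaussian moments up to order six by Isserlis' theorem and transfers them to the sphere. It then reduces to diagonal $X_0$ and diagonalizes two recurrences, of dimensions $n+1$ and $n+2$. Finally it estimates the entries of the diagonalizing matrices.

Two of our ingredients come from that proof. One is to control the mixed term $tX$ by the square $(X+tI_n)^2$. The other is the choice of the quantities in (7) and (8) below, which correspond to left eigenvectors in [3, Appendix C]. We verify their properties directly and assume no result of [3].

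### 1.3 Motivation

Most of the work in [3] goes into $\mathbb E[X_k^2]$. The expected change of $X^2$ contains the indefinite term $tX$, and completing the square costs a multiple of $t^2I_n$. This couples $X^2$ to the two-dimensional recurrence for $f$ and $t^2$.

However, the expected change of $t^2$ contains the term $-2t^2/n$, which is enough to cover that cost. We therefore follow the single matrix

$$Z=(n+4)X^2+t^2I_n .$$

It contracts in expectation up to one error term that decays geometrically, and the bound follows by summing a geometric series.

## 2 Convergence of MRP

We keep the parameters of [3]:

$$\alpha=\frac1n,\qquad \beta=\frac1{n(n+2)},\qquad \delta=\frac1{n(n+4)},\qquad \omega=\sqrt{4n^2+4n-7},$$

$$\lambda_1=\frac{2n^2+2n-5-\omega}{2n(n+2)},\qquad \lambda_2=\frac{2n^2+2n-5+\omega}{2n(n+2)} .$$

We also put $\mu=1-3\delta$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $0^0=1$.

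### 2.1 The main theorem

**Theorem 2.1** ([3, Theorem 2.1]). *For every $n\ge1$, every symmetric $X_0\in\mathbb R^{n\times n}$ and every $k\ge0$, the iterates (1) satisfy*

$$\begin{aligned}
&\text{(i)} && \mathbb E\big[\mathrm{Tr}[X_k]\big]=(1-\alpha)^k\,\mathrm{Tr}[X_0],\\
&\text{(ii)} && \mathbb E[X_k]=(1-\alpha)^k\alpha\,\mathrm{Tr}[X_0]I_n+(1-2\beta)^k\big(X_0-\alpha\,\mathrm{Tr}[X_0]I_n\big),\\
&\text{(iii)} && \mathbb E\big[\|X_k\|_F^2\big]=(\lambda_1^k+\lambda_2^k)\frac{\|X_0\|_F^2}{2}+(\lambda_2^k-\lambda_1^k)\left(\frac{(2n+1)\|X_0\|_F^2}{2\omega}-\frac{\mathrm{Tr}[X_0]^2}{\omega}\right),\\
&\text{(iv)} && \mathbb E\big[\mathrm{Tr}[X_k]^2\big]=(\lambda_1^k+\lambda_2^k)\frac{\mathrm{Tr}[X_0]^2}{2}+(\lambda_2^k-\lambda_1^k)\left(\frac{2\|X_0\|_F^2}{\omega}-\frac{(2n+1)\mathrm{Tr}[X_0]^2}{2\omega}\right).
\end{aligned}$$

*For $n\ge5$ they also satisfy*

$$\text{(v)}\quad \mathbb E[X_k^2]\preceq\alpha\lambda_1^k\|X_0\|_F^2I_n+\lambda_2^k\frac4{n-4}\|X_0\|_F^2I_n+(1-3\delta)^k\big(\mathrm{Tr}[X_0]^2I_n+X_0^2\big).$$

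For $n\ge5$ we will in fact prove the stronger bound

$$\mathbb E[X_k^2]\preceq\frac{4(\lambda_2^k-\mu^k)}{n-4}\|X_0\|_F^2I_n+\mu^k\left(\frac{\mathrm{Tr}[X_0]^2}{n+4}I_n+X_0^2\right).\tag{3}$$

### 2.2 Estimates of the parameters

The roots of $2c^2-(2n+1)c+1=0$ are the positive numbers

$$c_1=\frac{2n+1+\omega}4,\qquad c_2=\frac{2n+1-\omega}4 .$$

They satisfy $c_1c_2=\frac12$, $c_1-c_2=\frac\omega2>0$ and $\lambda_i=1-2\beta(1+c_i)$.

Suppose that $n\ge5$. Then $7\le\omega\le2n+1$, and $\lambda_1$, $\lambda_2$ and $\mu$ are positive. Moreover $c_2=\frac2{2n+1+\omega}\le\frac1{n+4}$, so that

$$\lambda_2-\mu=3\delta-2\beta(1+c_2)\ \ge\ \beta\,\frac{3(n+2)-2(n+5)}{n+4}=\beta\,\frac{n-4}{n+4}>0 .\tag{4}$$

### 2.3 Proof of the main theorem

Put $M=\mathbb E[qU]$ and $s=\mathbb E[q^2]$. By Lemma A.1,

$$\mathbb E[q]=\alpha t,\qquad M=\beta(2X+tI_n),\qquad s=\beta(2f+t^2),\qquad (n+4)\,\mathbb E[q^2U]=sI_n+4XM .$$

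As $M$ commutes with $X$, taking expectations in (2) gives

$$\mathbb E[t_+]=(1-\alpha)t,\qquad \mathbb E[t_+^2]=(1-2\alpha)t^2+s,\qquad \mathbb E[f_+]=f-s,\tag{5}$$

$$(n+4)\,\mathbb E[X_+^2-X^2]=sI_n-2(n+2)XM=sI_n-2\alpha(2X^2+tX).\tag{6}$$

Since $\mathbf u_k$ is independent of $X_k$, any such one-step relation holds conditionally on $X_k$. In particular, if a function $\varphi$ satisfies $\mathbb E[\varphi_+]=\lambda\varphi$ for every $X$, then $\mathbb E[\varphi_k]=\lambda^k\varphi_0$.

*Proof of (i) and (ii).* The first identity in (5) gives (i). For the traceless part $Y=X-\alpha tI_n$, the identity $\alpha^2-\beta=2\alpha\beta$ yields

$$\mathbb E[Y_+]=Y-\beta(2X+tI_n)+\alpha^2tI_n=(1-2\beta)Y .\tag{7}$$

Now (ii) follows from $X_k=\alpha t_kI_n+Y_k$.

*Proof of (iii) and (iv).* Let $c=c_i$ with $i\in\{1,2\}$. The equation for $c$ can be written as $(2n+3)c-1=2c(1+c)$. Using (5) and $\alpha=(n+2)\beta$, we find

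$$\begin{aligned}
\mathbb E[f_+-ct_+^2]&=f-ct^2-(1+c)s+2\alpha ct^2\\
&=f-ct^2-2\beta(1+c)f+\beta\big((2n+3)c-1\big)t^2=\lambda_i\,(f-ct^2).
\end{aligned}$$

Hence

$$\mathbb E[f_k]-c_i\,\mathbb E[t_k^2]=\lambda_i^k\,(f_0-c_it_0^2),\qquad i=1,2.\tag{8}$$

The solution of these two linear equations is

$$\begin{aligned}
\omega\,\mathbb E[f_k]&=2(c_1\lambda_2^k-c_2\lambda_1^k)f_0-(\lambda_2^k-\lambda_1^k)t_0^2,\\
\omega\,\mathbb E[t_k^2]&=2(\lambda_2^k-\lambda_1^k)f_0+2(c_1\lambda_1^k-c_2\lambda_2^k)t_0^2 .
\end{aligned}$$

With the values of $c_1$ and $c_2$ inserted, these are (iii) and (iv).

*Proof of (v).* Let $n\ge5$ and $Z=(n+4)X^2+t^2I_n$. By (5) and (6),

$$\begin{aligned}
\mathbb E[Z_+]&=Z-\alpha\,(4X^2+2tX+2t^2I_n)+2sI_n\\
&=\mu Z-\alpha\,(X+tI_n)^2+\big(4\beta f-(\alpha-2\beta-3\delta)t^2\big)I_n\\
&\preceq\mu Z+4\beta\,(f-c_2t^2)I_n .
\end{aligned}$$

The second line uses $Z-\mu Z=3\alpha X^2+3\delta t^2I_n$. The third uses $(X+tI_n)^2\succeq0$ and $\alpha-2\beta-3\delta\ge(n-3)\beta\ge4c_2\beta$, which holds because $\delta\le\beta$ and $c_2\le\frac1{n+4}$.

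By (8) we have $\mathbb E[f_k-c_2t_k^2]\le\lambda_2^kf_0$, and therefore

$$\mathbb E[Z_{k+1}]\preceq\mu\,\mathbb E[Z_k]+4\beta\lambda_2^kf_0I_n .$$

Iterating this inequality gives

$$\mathbb E[Z_k]\preceq\mu^kZ_0+4\beta\,\frac{\lambda_2^k-\mu^k}{\lambda_2-\mu}\,f_0I_n .$$

Since $X_k^2\preceq Z_k/(n+4)$, the estimate (4) yields (3). Finally, (3) implies (v) because $\lambda_1,\mu>0$. ∎

## 3 An Application

The estimator of [2] approximates an unknown Hessian $H$ by symmetric matrices

$$B_{k+1}=B_k+\big(\mathbf u_k^T(H-B_k)\mathbf u_k\big)\mathbf u_k\mathbf u_k^T .$$

Its errors $X_k=B_k-H$ obey (1). For any fixed weight matrix $A\in\mathbb R^{n\times n}$ we have $\mathbb E[\|AX_k\|_F^2]=\mathrm{Tr}[A\,\mathbb E[X_k^2]A^T]$. For $n\ge5$, the bound (3) and $\lambda_2\le1-2\beta$ thus give

$$\mathbb E\big[\|AX_k\|_F^2\big]\le\left(\frac{4(1-2\beta)^k}{n-4}\|X_0\|_F^2+\frac{\mu^k}{n+4}\mathrm{Tr}[X_0]^2\right)\|A\|_F^2+\mu^k\|AX_0\|_F^2 .$$

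This implies the first estimate of [3, Theorem 2.2], read as a bound on the expectation, without the restriction $k\ge(n+2)\ln n$ imposed there.

## 4 Discussion and Conclusions

The main simplification is in part (v). The potential $Z$ and the estimate (4) replace the $(n+2)$-dimensional diagonalization of [3] and the bounds on its entries. They also remove the term $\alpha\lambda_1^k\|X_0\|_F^2I_n$ and reduce the coefficient of $\mathrm{Tr}[X_0]^2$ by a factor of $n+4$. The second simplification concerns all five parts: the recursion (9) below replaces the enumeration of Gaussian pairings and the transfer to the sphere. No reduction to diagonal matrices is needed.

A reader comparing the two proofs will meet two discrepancies, neither of which affects the theorem. First, by (5) the coefficient of $t^2$ in $\mathbb E[t_+^2]$ is $1-(2n+3)\beta$. It is printed with $2n-3$ in [3], although the $\lambda_i$ given there belong to the correct value. Second, the proof of [3, Corollary C.6] bounds $\lambda_2-\mu$ from below by $3\delta-\frac52\beta$, which is positive only for $n>8$. Inequality (4) provides the intended bound for all $n\ge5$.

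## A Expectations

The following moments are known; see [3, Lemma B.1]. Computing spherical integrals by the divergence theorem is also classical; see for instance [1].

**Lemma A.1.** *In the notation of Section 1.1, for every $n\ge1$,*

$$\mathbb E[q]=\alpha t,\qquad \mathbb E[qU]=\beta(2X+tI_n),\qquad \mathbb E[q^2]=\beta(2f+t^2),$$

$$(n+4)\,\mathbb E[q^2U]=\mathbb E[q^2]I_n+4X\,\mathbb E[qU].$$

*Proof.* Let $m\ge0$ be an integer and $p(\mathbf x)=(\mathbf x^TX\mathbf x)^mx_j$. The derivative $\partial_ip$ is homogeneous of degree $2m$. The divergence theorem (for $n=1$, the fundamental theorem of calculus) and polar coordinates give

$$\int_{S^{n-1}}u_i\,p(\mathbf u)\,d\mathbf u=\int_{\|\mathbf x\|\le1}\partial_ip(\mathbf x)\,d\mathbf x=\frac1{n+2m}\int_{S^{n-1}}\partial_ip(\mathbf u)\,d\mathbf u .$$

Here $u_i\,p(\mathbf u)$ is the $(i,j)$ entry of $q^mU$, and $\partial_ip(\mathbf u)$ is that of $q^mI_n+2mq^{m-1}XU$, the last term being absent for $m=0$. Thus

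$$(n+2m)\,\mathbb E[q^mU]=\mathbb E[q^m]\,I_n+2m\,X\,\mathbb E[q^{m-1}U].\tag{9}$$

The case $m=0$ gives $\mathbb E[U]=\alpha I_n$, hence $\mathbb E[q]=\mathrm{Tr}[X\,\mathbb E[U]]=\alpha t$. The case $m=1$ then gives $\mathbb E[qU]=\beta(2X+tI_n)$, hence $\mathbb E[q^2]=\mathrm{Tr}[X\,\mathbb E[qU]]=\beta(2f+t^2)$. The case $m=2$ is the last claim. ∎
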